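# Reinforcement Learning via Preference-Based Active Queries: Logarithmic Regret from Any Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) in which the learner observes no rewards but may ask an expert to compare trajectories. For contextual bandits and imitation learning, Sekhari et al. (2023) showed that a gap $\Delta$ between actions makes both the regret and the number of queries polylogarithmic in the number of episodes $T$. We prove that the same is possible in RL, against the optimal policy, by a black-box reduction.

Suppose the optimal value function lies in a class of eluder dimension $d$. Then any learner with regret $\sqrt{CT}$ from adversarial starting points yields one with regret $\widetilde O(\min\{d\sqrt{CT},\,d^2C/\Delta\})$ and $\widetilde O(d^2C/\Delta^2)$ queries, up to a term involving the metric entropy of the class. The gap is unknown to the algorithm and is needed only along optimal trajectories. Both gap-dependent bounds are nearly optimal among such reductions. As a consequence, Bellman completeness and bounded eluder dimension suffice for polylogarithmic regret and queries from preferences alone.

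A second reduction, for i.i.d. initial states, needs only a PAC learner and a bounded disagreement coefficient. It gives polylogarithmic regret under linear $Q^\pi$ realizability, under linear $Q^\star/V^\star$ realizability, and in polynomial time under linear Bellman completeness.

## 1 Introduction

An agent trained on human comparisons pays for its own mistakes and for every comparison it requests. Ideally it would soon stop incurring either cost. Sekhari et al. (2023) achieved this for contextual bandits: their algorithm AURORA has regret of order $\min\{\sqrt T,1/\Delta\}$ and makes of order $\min\{T,1/\Delta^2\}$ queries. Their extension to Markov decision processes (MDPs) competes with one policy-improvement step over an expert. The expert's comparisons already reflect the long-term value of an action, so the learner never has to explore the dynamics.

Competing with the optimal policy does require exploration, and here much less is known, even when rewards are observed. Broad structural conditions give $\sqrt T$ regret or polynomial sample complexity. Logarithmic regret in terms of action gaps is known in far fewer models, because the usual proofs need value estimates that are optimistic at every state. The general algorithms are optimistic only at the initial state. Their analyses control whole policies, whose suboptimality can be arbitrarily small even when every wrong action costs $\Delta$.

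We show that the exploration algorithm can be left unchanged. Our learner acts alone while it can certify the optimal action. When it first cannot, it plays an uncertain action and hands the rest of the episode to an existing algorithm. The outcome estimates the optimal value of that action, with a bias paid for by the existing algorithm's regret. Our contributions are as follows.

- **From no regret to logarithmic regret.** RELAY (*REinforcement Learning with Active querYing*) converts a no-regret learner into one with gap-dependent regret and query bounds (Theorem 1). Beyond that learner, it needs only realizability and bounded eluder dimension. We give a matching lower bound for reductions (Theorem 3).
- **RL from preferences.** For Bellman complete classes of bounded eluder dimension, we obtain regret $\widetilde O(\min\{\sqrt T,1/\Delta\})$ with $\widetilde O(\min\{T,1/\Delta^2\})$ comparisons, suppressing polynomial factors (Theorem 2). Initial states may be adversarial, and the number of actions does not enter the bounds.
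- **From PAC learning to logarithmic regret.** With i.i.d. initial states, a PAC learner is enough, and the eluder dimension is replaced by a disagreement coefficient (Theorem 5). For linear classes the reduction runs in polynomial time (Corollary 1).

To our knowledge, these are the first polylogarithmic regret bounds in terms of action gaps for stochastic MDPs under Bellman completeness, linear $Q^\pi$ realizability or linear $Q^\star/V^\star$ realizability that need no feature-diversity assumption or simulator. This is so even with observed rewards.

### 1.1 Related works

**Active preference queries.** The closest work is Sekhari et al. (2023). We borrow their rule of querying when several actions remain candidates, and their observation that the confidence width must then be of order at least $\Delta$. They also ask for a stochastic version based on a disagreement coefficient and batch regression. Section 4 gives a result of this kind for RL.

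**RL with preference feedback.** Chen et al. (2022) and Chen et al. (2025) treat general function classes. Wang et al. (2023) reduce preference-based PAC learning to reward-based PAC learning, using a fixed reference trajectory as we do. For linear MDPs, Wu and Sun (2024) obtain regret $\widetilde O(\sqrt T+\epsilon T)$ with $\widetilde O(\epsilon^{-2})$ queries.

**Gap-dependent regret.** Logarithmic regret is known for tabular MDPs (Simchowitz and Jamieson, 2019) and linear MDPs (He et al., 2021). For general classes, Velegkas et al. (2022) assume a model class or closure under backups of arbitrary functions. Papini et al. (2021) treat linear Bellman completeness under a feature-diversity condition. Foster et al. (2021) give instance-dependent bounds for contextual bandits and block MDPs, and show that a complexity measure such as the eluder dimension is needed. Realizability and a gap alone do not allow efficient learning (Wang et al., 2021), so our assumption that some learner exists cannot be dropped either.

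**Exploration with function approximation.** We build on the algorithms of Jin et al. (2021), Du et al. (2021) and Weisz et al. (2023). For linear Bellman completeness (Zanette et al., 2020), Golowich and Moitra (2024) gave a polynomial-time PAC algorithm for constantly many actions, and Fan (2026) removed that restriction.

**Techniques.** Grouping samples by width goes back to Auer (2002). Charging bias against width is the idea behind corruption-robust weighted regression (He et al., 2022; Ye et al., 2023). Separating decided from undecided states appears in KWIK learning (Li et al., 2008) and in Xu et al. (2021). Section 4 adapts the shrinking of disagreement regions from active learning (Hanneke, 2014).

## 2 Preliminaries

Throughout, $T\ge4$, $\delta\in(0,1/4)$, and $\widetilde O$ hides logarithmic factors. We set $K=\lceil\log_2T\rceil$ and $\epsilon_k=2^{-k}$.

### 2.1 Reinforcement Learning with Preference-Based Feedback

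The environment is an MDP with horizon $H$ and $A\ge2$ actions. Its transitions and its rewards $r_h^\star\ge0$ are unknown, and every trajectory $\tau$ has total reward $r^\star(\tau)\le1$. Initial states are chosen by an adaptive adversary, except in Section 4.

A *history* is a sequence $s=(x_1,a_1,\dots,x_h)$, and a *prefix* is a pair $z=(s,a)$. We write
$$Q^\star(s,a)=Q_h^\star(x_h,a),\qquad \mathrm{gap}(s,a)=\max_bQ^\star(s,b)-Q^\star(s,a).$$
Let $\mathrm{Gap}(s)$ be the difference between the two largest entries of $Q^\star(s,\cdot)$. A history is *on-path* if it can arise when only optimal actions are played.

Fix a reference trajectory $\tau_0$, generated in one preliminary episode. After producing a trajectory $\tau$, the learner may make one query. The expert then prefers $\tau$ to $\tau_0$ with probability $\phi(r^\star(\tau)-r^\star(\tau_0))$. We also consider *numerical feedback*, where a query reveals the rewards of the episode. If $\pi_t$ is the strategy used in episode $t$, then
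$$\mathrm{Regret}_T=\sum_{t=1}^T\big(V^\star(x_{t,1})-V^{\pi_t}(x_{t,1})\big),$$
and $\mathrm{Queries}_T$ counts the episodes with a query.

We compare trajectories because action comparisons based on an expert's value $Q^{\pi_e}$, as in Sekhari et al. (2023), do not identify the optimal policy.

**Example 1.** Going left pays $u$. Going right leads to a choice between rewards $2/3$ and $0$. In one instance, $u=1/3$ and the expert would choose $0$. In another, $u=1$ and the expert would choose $2/3$. All differences of $Q^{\pi_e}$ agree, but the optimal first actions differ. Any learner using only that feedback has expected regret at least $T/6$ on one of the two.

**Assumption 1 (Realizability).** The learner knows a class $\mathcal F$ of functions from prefixes to $[-1,1]$. It contains a function $f^\star$ such that $f^\star(s,a)-Q^\star(s,a)$ does not depend on $a$.

Let $\mathcal N$ be the size of a $(1/T)$-cover of $\mathcal F$ in the supremum norm, and put $\beta=2\log(2T\mathcal N/\delta)+3$.

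### 2.2 Helpers

On its $i$-th call, a *helper* receives a prefix $z_i$ of the current episode. It finishes the episode, makes at most one query, and reports a number $y_i\in[-1,1]$. Let $\mathbb E_i$ condition on everything up to the receipt of $z_i$. The helper's loss and bias are
$$\ell_i=Q^\star(z_i)-\mathbb E_i[\text{reward from the last step of }z_i\text{ onward}]\ge0,\qquad b_i=\mathbb E_i[y_i]-f^\star(z_i).$$

**Definition 1.** Let $R$ be a known nondecreasing function. A helper is *$R$-accurate* if, for every adaptive choice of prefixes, with probability at least $1-\delta$,
$$\sum_{i\le n}(\ell_i+|b_i|)\le R(n)\qquad\text{for all }n\le T.$$

**Example 2 (Any no-regret learner).** With numerical feedback, take $f^\star=Q^\star$ and report the observed reward-to-go. Then $|b_i|=\ell_i$. Suppose an RL algorithm has high-probability anytime regret $\sqrt{C_0n}$ on steps $h+1,\dots,H$ from adversarial initial states, and run one copy for each $h$. By Cauchy–Schwarz, Lemma 1(a) and $\ell_i\le1$, the result is $\sqrt{Cn}$-accurate with $C=O(HC_0+\log(1/\delta))$.

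### 2.3 Link Function and Online Regression Oracle

As in Sekhari et al. (2023), the known link $\phi:[-1,1]\to[0,1]$ is the derivative of an $\alpha$-strongly convex function $\Phi$. Consider a reward class $\mathcal R\ni r^\star$, and write $g_r(\tau)=r(\tau)-r(\tau_0)$. Before each answer $o_i\in\{0,1\}$, an online regression oracle predicts $\hat g_i\in[-1,1]$ and then suffers loss $\Phi(\hat g_i)-o_i\hat g_i$.

Suppose the oracle has regret at most $\Upsilon$ against $\{g_r:r\in\mathcal R\}$. Sekhari et al. (2023, Appendix B.1) prove that, with probability at least $1-\delta$, the queried trajectories satisfy
$$\sum_i\big(\hat g_i-g_{r^\star}(\tau_i)\big)^2\le\beta_r:=\frac{4\Upsilon}{\alpha}+\frac{16+24\alpha}{\alpha^2}\log\frac{4\log T}{\delta}.\tag{1}$$
Only Theorem 2 uses this oracle.

## 3 Active Queries from Any No-Regret Learner

RELAY maintains a version space $\mathcal V\subseteq\mathcal F$. Let $\overline f(z)$ and $\underline f(z)$ be the supremum and infimum of $f(z)$ over $f\in\mathcal V$. The width of a prefix and the candidate set of a history are
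$$w(z)=\overline f(z)-\underline f(z),\qquad \mathcal A(s)=\big\{a:\overline f(s,a)\ge\max_b\underline f(s,b)\big\}.$$
For a dataset $D$, let $\mathcal L_D(f)=\sum_{(z,y)\in D}(f(z)-y)^2$ and
$$\mathrm{Prune}(\mathcal V,D,\rho)=\Big\{f\in\mathcal V:\mathcal L_D(f)\le\inf_{f'\in\mathcal V}\mathcal L_D(f')+\rho\Big\}.$$

> **Algorithm 1: RELAY**
>
> Set $\mathcal V=\mathcal F$, $D_0=\dots=D_K=\emptyset$ and $n=0$. In each episode:
>
> 1. While the current history has only one candidate, play it. If the episode ends this way, make no query.
> 2. At the first history $s$ with $|\mathcal A(s)|>1$, *stop*. Play the candidate $a$ of largest width, put $z=(s,a)$, and increase $n$ by one.
> 3. Hand $z$ to the helper, which finishes the episode and reports $y$.
> 4. If $w(z)>\epsilon_K$, find $k$ with $\epsilon_k<w(z)\le2\epsilon_k$. Add $(z,y)$ to $D_k$ and set $\mathcal V\leftarrow\mathrm{Prune}(\mathcal V,D_k,\,2\beta+4\epsilon_kR(n))$.

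### 3.1 Theoretical Analysis

**Assumption 2 (On-path gap).** For some unknown $\Delta\in(0,1]$, every on-path history has $\mathrm{Gap}(s)\ge\Delta$.

States that can be reached only after a mistake are unrestricted.

**Definition 2 (Eluder dimension; Russo and Van Roy, 2013).** A point $z$ is $\epsilon$-independent of $z_1,\dots,z_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_j(f-f')^2(z_j)\le\epsilon^2$ and $|f-f'|(z)>\epsilon$. The dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of the earlier ones.

We write $d=\max\{1,\dim_E(\mathcal F,1/(2T))\}$. All proofs are in Appendix B.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the helper is $\sqrt{Cn}$-accurate. Let $\kappa=d\beta+d^2C$. With probability at least $1-3\delta$, RELAY satisfies*
$$\mathrm{Regret}_T=\widetilde O\Big(\min\Big\{\sqrt{\kappa T},\ \frac\kappa\Delta\Big\}\Big),\qquad \mathrm{Queries}_T=O\Big(\min\Big\{T,\ \frac{\kappa}{\Delta^2}\Big\}\Big).$$
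*For a general $R$-accurate helper, both quantities are*
$$O\Big(\frac{d\beta}{\Delta^2}+\max\Big\{n\le T:R(n)\ge\frac{\Delta n}{1024\,d}\Big\}\Big).$$

Thus even a helper with $R(n)=n^{0.99}$ gives regret and queries that grow with $T$ only through $d$ and $\beta$.

We next construct a helper that uses only preferences.

**Assumption 3 (Bellman completeness).** The learner knows a reward class $\mathcal R\ni r^\star$ with per-step values in $[0,1/H]$. It also knows classes $\mathcal Q_h$ with values in $[0,(H-h+1)/H]$, where $\mathcal Q_{H+1}=\{0\}$. For all $r\in\mathcal R$ and $q\in\mathcal Q_{h+1}$, the class $\mathcal Q_h$ contains
$$(\mathcal T^r_hq)(x,a)=r_h(x,a)+\mathbb E\big[\max_{a'}q(x_{h+1},a')\mid x_h=x,\,a_h=a\big].$$

We take these classes to be compact. Let $\mathcal N_0$ bound their covering numbers at scale $1/(3T)$, in the supremum norm for $\mathcal Q_h$ and the norm $\sum_h\|r_h\|_\infty$ for $\mathcal R$. Let $\mathcal F$ consist of the functions
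$$f_{r,q}(x_1,a_1,\dots,x_h,a_h)=\sum_{j<h}r_j(x_j,a_j)+q_h(x_h,a_h)-r(\tau_0),\qquad r\in\mathcal R,\ q\in\textstyle\prod_h\mathcal Q_h.\tag{2}$$

**Theorem 2 (RL from preferences).** *Suppose Assumptions 2 and 3 hold, and let $d$ be the eluder dimension of the class (2). There is a helper using only preference feedback such that, with probability $1-O(\delta)$, RELAY has regret $\widetilde O(\min\{\sqrt{\kappa T},\kappa/\Delta\})$ and makes $O(\min\{T,\kappa/\Delta^2\})$ queries, where*
$$\kappa=O\Big(d^3\big(\beta_r+H^2\log(HT\mathcal N_0/\delta)\big)\Big).$$

For linear Bellman complete MDPs with $p$-dimensional features and linear rewards, the class (2) lies in a linear space of dimension at most $2pH$. Hence $\kappa=\mathrm{poly}(p,H,1/\alpha,\log(T/\delta))$.

**Intuition of proofs.** Before a stop, every action is optimal. At a stop, the width is at least $\Delta/2$, so $N$ stops have total width at least $N\Delta/2$. On the other hand, the reports have total bias at most $R(N)$, and the eluder dimension limits the total width to about $\sqrt{d\beta N}+dR(N)$. The first quantity is linear in $N$ and the second is sublinear, which bounds $N$. The helper never relies on RELAY's estimates, so errors do not compound over the horizon.

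**Comparison to AURORA.** The dependence on $T$ and $\Delta$ matches that of Sekhari et al. (2023), while the benchmark is now the optimal policy of an unknown MDP. Our powers of $d$ are larger in general, but there is no factor of $A$. The helper's rollouts take over the role of their expert's knowledge of long-term values.

**Comparison to GOLF.** The helper in Theorem 2 is GOLF (Jin et al., 2021) with joint optimism over rewards and values, as in Chen et al. (2025). On its own it queries in every episode, and its analysis gives $\sqrt T$ regret. The gap-dependent bounds come entirely from the reduction.

**Lower bounds.** A *reduction* is a learner that knows $\mathcal F$, may run any number of copies of a helper, and learns about rewards only from their reports. Each copy is promised only to be accurate on the true instance.

**Theorem 3.** *Let $\lambda\ge6$, $\Delta\le1/4$, $C\ge16\Delta^2\log_2T$ and $n_0=\lfloor\lambda^2C/(144\Delta^2)\rfloor$, and suppose $T\ge8\lambda n_0^2$. There is a class of $T+1$ instances with $H=1$, $A=2$, gap $\Delta$ and $d=O(\lambda\log T)$ with the following property. For every reduction, some instance and some $\sqrt{Cn}$-accurate helper force one of two outcomes:*

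1. *at least $n_0/4$ helper calls and regret at least $\Delta n_0/4$, both in expectation;*
2. *expected regret at least $\Delta T/(16\lambda)$.*

Thus the terms $d^2C/\Delta$ and $d^2C/\Delta^2$ are optimal for reductions up to logarithms. The theorem does not constrain algorithms that inspect the helper or the raw feedback.

**Results without the uniform gap assumption.** Let $T_\epsilon$ count the episodes in which the learner meets an on-path history with $\mathrm{Gap}(s)<\epsilon$.

**Theorem 4.** *Suppose Assumption 1 holds and the helper is $\sqrt{Cn}$-accurate. With probability at least $1-3\delta$, simultaneously for all $\epsilon\in(0,1]$,*
$$\mathrm{Regret}_T=\widetilde O\Big(\min\Big\{\sqrt{\kappa T},\ \sqrt{\kappa T_\epsilon}+\frac\kappa\epsilon\Big\}\Big),\qquad \mathrm{Queries}_T=O\Big(T_\epsilon+\frac\kappa{\epsilon^2}\Big).$$

The corresponding contextual bandit bounds of Sekhari et al. (2023) scale with $T_\epsilon$ for regret and $T_\epsilon^2$ for queries.

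## 4 Active Queries from Any PAC Learner

Many RL algorithms have only a PAC guarantee for a fixed initial distribution. In this section the initial states are i.i.d., and such a guarantee is enough.

**Definition 3.** A *batch helper* has nonincreasing sample complexity $M(\eta)$ if the following holds for every distribution $\mu$ on prefixes of a fixed length. It trains on $M(\eta)$ episodes with i.i.d. prefixes from $\mu$, and then fixes a procedure for finishing an episode and reporting $y\in[-1,1]$. With probability at least $1-\delta/T$,
$$\mathbb E_{z\sim\mu}\big|\mathbb E[y\mid z]-f^\star(z)\big|\le\eta.$$

With numerical feedback, it suffices to learn an $\eta$-optimal policy $\pi$ for the remaining steps and report its reward-to-go. Since $Q^\pi\le Q^\star$ pointwise, the displayed error equals the suboptimality of $\pi$.

We use a distribution-free form of the value function disagreement coefficient of Foster et al. (2021). Let $\theta\ge1$ be a known number such that, for all such $\mu$, all $\sigma>0$ and all $\gamma\ge1/(8T)$,
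$$\mu\big\{z:\ \exists f\in\mathcal F,\ \mathbb E_\mu(f-f^\star)^2\le\sigma^2,\ |f-f^\star|(z)>\gamma\big\}\le\theta\sigma^2/\gamma^2.\tag{3}$$
For a linear class, Cauchy–Schwarz and Markov's inequality show that its dimension is a valid choice of $\theta$.

A stop at step $h$ has *type* $(h,k)$ if its width lies in $(\epsilon_k,2\epsilon_k]$, with $k$ capped at $K$. There are $J=H(K+1)$ types. Set
$$\eta_k=\frac{\epsilon_k}{2^{13}\theta},\qquad m_k=\Big\lceil\frac{2^{12}\theta\beta}{\epsilon_k^2}\Big\rceil.$$

> **Algorithm 2: RELAYS (RELAY with Stochastic initial states)**
>
> Set $\mathcal V=\mathcal F$ and proceed in phases. Within a phase, $\mathcal V$ is fixed and every episode follows steps 1–2 of RELAY. A stopped episode that is not given to the helper is finished arbitrarily, without a query.
>
> 1. Wait for $\lceil2J\log(JT/\delta)\rceil$ stops, and select their most frequent type $(h,k)$.
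> 2. Train a fresh batch helper to accuracy $\eta_k$ on the next $M(\eta_k)$ stops of that type.
> 3. Collect its reports on the next $m_k$ stops of that type in a dataset $D$.
> 4. Set $\mathcal V\leftarrow\mathrm{Prune}(\mathcal V,D,14\beta)$ and begin a new phase.

### 4.1 Theoretical Analysis

**Theorem 5.** *Suppose the initial states are i.i.d., Assumptions 1 and 2 hold, and $\theta$ satisfies (3). Let*
$$W=M\Big(\frac{\Delta}{2^{15}\theta}\Big)+\frac{\theta\beta}{\Delta^2}.$$
*With probability $1-O(\delta)$, RELAYS has regret $\widetilde O(AH^3W)$ and makes $\widetilde O(AH^2W)$ queries.*

However large $T$ is, the PAC learner is never asked for accuracy finer than order $\Delta/\theta$. To state the linear case, call an MDP a *tail* of another if it is obtained by deleting some initial steps and choosing any initial distribution.

**Corollary 1.** *Suppose $Q^\star$ is linear in known $p$-dimensional features, with features and weights of norm at most $B$. Suppose an algorithm finds an $\eta$-optimal policy in every tail, with probability $1-\delta$, from $\mathrm{poly}(p,H,B,1/\eta,\log(1/\delta))$ episodes. Assume i.i.d. initial states and Assumption 2.*

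*(a) With numerical feedback, regret and queries are at most $\mathrm{poly}(p,H,A,B,1/\Delta,\log(T/\delta))$ with probability $1-O(\delta)$.*

*(b) Suppose also that the rewards are linear with weights of norm at most $B$, and that the algorithm works for every given linear reward. Then the same holds with preference feedback, with $1/\alpha$ as a further argument of the polynomial.*

*In both cases, the reduction preserves polynomial running time.*

Three known PAC results apply, each under its own boundedness conditions. Polynomially many episodes suffice when $Q^\star$ and $V^\star$ are both linear (Du et al., 2021), and when $Q^\pi$ is linear for every policy (Weisz et al., 2023). Under linear Bellman completeness with a coefficient bound, polynomially many episodes and polynomial arithmetic time suffice (Fan, 2026).

All three models pass to tails, since a random initial state can be represented by a dummy first step. So part (a) applies to each. Linear Bellman completeness constrains only the dynamics, so part (b) applies to it as well. This gives polylogarithmic regret from polylogarithmically many comparisons in polynomial time.

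## 5 Discussion and Future Work

Under bounded eluder dimension, logarithmic regret and few queries follow from worst-case learnability and a gap along optimal trajectories. They need not be established separately for each model of the dynamics.

Several questions remain. The helper in Theorem 2 is not computationally efficient in general. Theorem 5 pays full regret while its helper trains, so it scales at best as $1/\Delta^2$ and promises nothing without a gap. Finally, like Sekhari et al. (2023), we need unique optimal actions for logarithmic bounds. We do not know whether a reduction can handle ties and an unknown gap together.

## A Preliminaries

Both lemmas are standard, and the second is a form of the counting argument of Russo and Van Roy (2013). Here $\mathbb E_i$ conditions on the past.

**Lemma 1.** *Each inequality below holds for all $n$ simultaneously with probability at least $1-\delta$.*

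*(a) For adapted $X_i\in[0,1]$,*
$$\sum_{i\le n}\mathbb E_iX_i\le2\sum_{i\le n}X_i+2\log\tfrac1\delta,\qquad \sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E_iX_i+\log\tfrac1\delta.$$

*(b) For predictable $e_i$ and martingale differences $\xi_i$ whose conditional range has length at most 2,*
$$\sum_{i\le n}\xi_ie_i\le\tfrac14\sum_{i\le n}e_i^2+2\log\tfrac1\delta.$$

*Proof.* The exponentials of $\sum(\frac12\mathbb E_iX_i-X_i)$ and $\sum(X_i-2\mathbb E_iX_i)$ are supermartingales, because $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. By Hoeffding's lemma, so is the exponential of $\sum(\frac12\xi_ie_i-\frac18e_i^2)$. Apply Ville's inequality. ∎

**Lemma 2.** *Let $n\le T$ and $\rho\ge1$. Suppose each $e_i$ is a difference of two members of $\mathcal F$ and satisfies $\sum_{j<i}e_i(z_j)^2\le\rho$. Then, for $\epsilon\ge1/(2T)$,*
$$\#\{i\le n:|e_i(z_i)|>\epsilon\}\le d\,(\rho/\epsilon^2+1),\qquad \sum_{i\le n}|e_i(z_i)|\le1+2\sqrt{5\rho dn}.$$

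*Proof.* Create $\lfloor\rho/\epsilon^2\rfloor+1$ lists, and process the indices with $|e_i(z_i)|>\epsilon$ in order. On some list, the current sum of $e_i^2$ is at most $\epsilon^2$. Append $z_i$ to that list. Every list is an $\epsilon$-independent sequence and so has length at most $d$, which proves the first bound.

For $\epsilon\in[1/(2T),2]$, the count is therefore at most $\min\{n,5\rho d/\epsilon^2\}$. Integrating the count over $\epsilon\in[0,2]$ gives the second bound. ∎

## B Missing Proofs

### B.1 Supporting Lemmas

**Lemma 3.** *Suppose $f^\star\in\mathcal V$. Then every action played before a stop is optimal. At a stop $z=(s,a)$, the history $s$ is on-path, $\mathrm{gap}(s,a)\le2w(z)$, and $\mathrm{Gap}(s)\le2w(z)$.*

*Proof.* An optimal action $a^\star$ is always a candidate, because $\overline f(s,a^\star)\ge f^\star(s,a^\star)\ge f^\star(s,b)\ge\underline f(s,b)$ for all $b$. So a sole candidate is optimal.

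At a stop, every candidate $b$ has $\overline f(s,b)\ge\underline f(s,a^\star)$. Hence
$$\mathrm{gap}(s,b)\le\overline f(s,a^\star)-\underline f(s,b)\le w(s,a^\star)+w(s,b)\le2w(z).$$
There are at least two candidates, so this also bounds $\mathrm{Gap}(s)$. ∎

Write each report as $y_i=f^\star(z_i)+b_i+\xi_i$, where $\xi_i=y_i-\mathbb E_iy_i$. Call a dataset $D$ *regular* if
$$\sum_{i\in D}\xi_i\,(f-f^\star)(z_i)\le\tfrac14\sum_{i\in D}(f-f^\star)^2(z_i)+\beta\qquad\text{for all }f\in\mathcal F.$$

**Lemma 4.** *In either algorithm, with probability at least $1-\delta$, every dataset is regular at all times.*

*Proof.* Membership in a dataset is decided before the report is made. Apply Lemma 1(b) to each of the at most $2T$ datasets and each element of the cover. Passing from a cover element to $f$ changes the left side by at most 2 and the right side by at most 1. ∎

**Lemma 5.** *Suppose $f^\star\in\mathcal V$, the dataset $D$ is regular, and every prefix in $D$ has width at most $2\epsilon$ in $\mathcal V$. If $\rho\ge2\beta+4\epsilon\sum_{i\in D}|b_i|$, then $\mathrm{Prune}(\mathcal V,D,\rho)$ contains $f^\star$, and each of its members satisfies $\sum_{i\in D}(f-f^\star)^2(z_i)\le4\rho$.*

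*Proof.* For $f\in\mathcal V$, put $e_i=(f-f^\star)(z_i)$, so that $|e_i|\le2\epsilon$. Then
$$\mathcal L_D(f)-\mathcal L_D(f^\star)=\sum e_i^2-2\sum e_i\xi_i-2\sum e_ib_i\ge\tfrac12\sum e_i^2-\rho.$$
The right side is at least $-\rho$, so $f^\star$ survives. For any survivor the left side is at most $\rho$, which gives the second claim. ∎

### B.2 Proof of Theorems 1 and 4

Work on the events of Definition 1 and Lemma 4. Let $N$ be the total number of stops, so that $\mathrm{Queries}_T\le N$. Let $n_k$ be the final size of $D_k$.

**Counting stops at one scale.** The version space only shrinks, so a prefix in $D_k$ always has width at most $2\epsilon_k$. By induction, Lemma 5 applies at every update and $f^\star$ is never removed.

When a new prefix enters $D_k$, two members $f,f'$ of the current version space differ on it by more than $\epsilon_k$. Both survived the previous update on $D_k$, if there was one. By Lemma 5, the sum of $(f-f')^2$ over the earlier prefixes in $D_k$ is at most $16(2\beta+4\epsilon_kR(N))$. Lemma 2 gives
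$$n_k\le\frac{33\,d\beta}{\epsilon_k^2}+\frac{64\,dR(N)}{\epsilon_k}.\tag{4}$$

**Number of queries.** Fix $\epsilon>2/T$. By Lemma 3, all but at most $T_\epsilon$ stops have width at least $\epsilon/2>\epsilon_K$. These stops belong to datasets with $\epsilon_k\ge\epsilon/4$. Summing (4) over those scales yields
$$N\le T_\epsilon+\frac{704\,d\beta}{\epsilon^2}+\frac{512\,dR(N)}{\epsilon}.\tag{5}$$
For $\epsilon\le2/T$, inequality (5) follows from $N\le T$. When $R(n)=\sqrt{Cn}$, solving (5) gives $N=O(T_\epsilon+\kappa/\epsilon^2)$.

**Regret.** Suppose episode $t$ begins with $f^\star\in\mathcal V$ and contains the $i$-th stop. Then put $X_t=\mathrm{gap}(z_i)+\ell_i$, and otherwise put $X_t=0$. A nonzero $X_t$ is the optimal value at the stop minus an expected reward-to-go, so $X_t\in[0,1]$.

When $f^\star\in\mathcal V$, all actions before the stop are optimal. The conditional mean of $X_t$, given the past and $x_{t,1}$, is then exactly the regret of episode $t$. By Lemmas 1(a) and 3, outside a further event of probability $\delta$,
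$$\mathrm{Regret}_T\le2\Big(2+4\sum_{k=0}^K\epsilon_kn_k+R(N)\Big)+2\log\tfrac1\delta.$$
The constant 2 inside the parentheses covers the stops of width at most $\epsilon_K\le1/T$.

Considering which term of (4) is larger shows that $\epsilon_kn_k\le\sqrt{66\,d\beta n_k}+128\,dR(N)$. Therefore
$$\mathrm{Regret}_T=O\Big(\sqrt{Kd\beta N}+KdR(N)+\log\tfrac1\delta\Big).$$
For $R(n)=\sqrt{Cn}$, this is $O(K\sqrt{\kappa N}+\log(1/\delta))$. Substituting $N\le T$ and $N=O(T_\epsilon+\kappa/\epsilon^2)$ proves Theorem 4.

Under Assumption 2 we have $T_\Delta=0$, which gives the first part of Theorem 1. For general $R$, inequality (5) shows that either $R(N)\ge\Delta N/(1024d)$ or $N\le1408\,d\beta/\Delta^2$. Since $X_t\le1$, the regret is at most $2N+2\log(1/\delta)$. This proves the second part. ∎

### B.3 Proof of Theorem 2

By completeness, $Q_h^\star\in\mathcal Q_h$. So Assumption 1 holds with $f^\star=f_{r^\star,Q^\star}$, and $\mathcal N\le\mathcal N_0^{H+1}$. Put $\beta_q=2\log(H\mathcal N_0^3/\delta)+5$.

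**The helper.** It stores the transitions it observes after each handover. For the stored transitions $(x,a,x')$ at step $j$, define
$$\mathcal L_j(q;r,q')=\sum\big(q(x,a)-r_j(x,a)-\max_{a'}q'(x',a')\big)^2.$$
On call $i$, a pair $(r,q)$ is *feasible* if
$$\sum_{l<i}\big(g_r(\tau_l)-\hat g_l\big)^2\le\beta_r,\qquad \mathcal L_j(q_j;r,q_{j+1})\le\min_{\tilde q\in\mathcal Q_j}\mathcal L_j(\tilde q;r,q_{j+1})+2\beta_q\quad\text{for all }j.$$
The helper selects a feasible pair $(r^i,q^i)$ maximizing $f_{r,q}(z_i)$, or any pair if none is feasible. It reports $y_i=f_{r^i,q^i}(z_i)$ and finishes the episode greedily with respect to $q^i$. It then queries the resulting trajectory $\tau_i$ and updates the oracle.

**Confidence sets.** For $q'\in\mathcal Q_{j+1}$, let $\xi^{q'}$ be $\max_{a'}q'(x',a')$ minus its conditional mean. Apply Lemma 1(b) to all steps and all triples of cover elements. With probability at least $1-\delta$, at all times and for all $q,\tilde q\in\mathcal Q_j$ and $q'\in\mathcal Q_{j+1}$,
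$$\sum\xi^{q'}(q-\tilde q)\le\tfrac14\sum(q-\tilde q)^2+\beta_q.$$
The constant 5 in $\beta_q$ absorbs the discretization error. Completeness allows the choice $\tilde q=\mathcal T_j^rq'$, which gives
$$\mathcal L_j(q;r,q')-\mathcal L_j(\mathcal T_j^rq';r,q')\ge\tfrac12\sum(q-\mathcal T_j^rq')^2-2\beta_q.$$
Together with (1), this shows that $(r^\star,Q^\star)$ is always feasible. It also shows that every feasible pair satisfies, on the stored data,
$$\sum(g_r-g_{r^\star})^2\le4\beta_r,\qquad \sum(q_j-\mathcal T_j^rq_{j+1})^2\le8\beta_q.\tag{6}$$

**Accuracy.** Feasibility of the true pair implies $b_i\ge0$. Let $h_i$ be the length of $z_i$. Since the helper acts greedily, its Bellman errors telescope:
$$\ell_i+b_i=y_i-\mathbb E_i\,g_{r^\star}(\tau_i)=\mathbb E_i\Big[(g_{r^i}-g_{r^\star})(\tau_i)+\sum_{j\ge h_i}\big(q_j^i-\mathcal T_j^{r^i}q_{j+1}^i\big)(x_j,a_j)\Big].$$

Each term inside the expectation is a difference of two members of $\mathcal F$. For the first, $g_r=f_{r,q}$ on full trajectories when $q_H=r_H$, and $r_H\in\mathcal Q_H$. For the others, keep $r^i$ fixed and replace $q_j^i$ by $\mathcal T_j^{r^i}q_{j+1}^i$.

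Apply Lemma 2 with (6) to each of these $H+1$ sequences. Then apply Lemma 1(a) to their halved absolute values. With probability $1-O(\delta)$, for all $n$,
$$\sum_{i\le n}(\ell_i+|b_i|)=O\Big(\sqrt{d\beta_rn}+H\sqrt{d\beta_qn}+H\log(H/\delta)\Big).$$
The left side is also at most $2n$, so the last term can be replaced by $\sqrt{nH\log(H/\delta)}$. The helper is thus $\sqrt{Cn}$-accurate, with failure probability $O(\delta)$, for $C=O(d(\beta_r+H^2\beta_q))$. Theorem 1 completes the proof. ∎

### B.4 Proof of Theorem 3

**Instances.** The initial state in episode $t$ is $t$. Let $S_0=\emptyset$, and form $S_1,\dots,S_T\subseteq[T]$ by including each element independently with probability $1/\lambda$. Instance $j$ has rewards
$$f_j(x,\mathrm{safe})=\tfrac12,\qquad f_j(x,\mathrm{risky})=\tfrac12-\Delta+2\Delta\,\mathbf 1\{x\in S_j\}.$$
Say that $U\subseteq[T]$ *exposes* $j$ if $|S_j\cap U|>\sqrt{C|U|}/(2\Delta)$. We show that three properties hold together with positive probability.

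*(i) Every state lies in at least $T/(2\lambda)$ sets.* By Chernoff's bound, this fails with probability at most $Te^{-T/(8\lambda)}$. That is at most $1/T$, because $T/(8\lambda)\ge n_0^2$ and $n_0\ge\lfloor4\log_2T\rfloor$.

*(ii) A set of size $n$, with $1\le n\le n_0$, exposes fewer than $n$ indices.* The threshold $u=\sqrt{Cn}/(2\Delta)$ is at least $6n/\lambda$, which is six times the mean intersection size. Exposure is possible only if $n>u$, and then $u>C/(4\Delta^2)\ge4\log_2T$. So a fixed set exposes each index independently with probability at most $2^{-u}\le T^{-4}$. The property fails with probability at most $\sum_{n\ge1}T^{2n}T^{-4n}\le2/T^2$.

*(iii) The eluder dimension is less than $2m$ at every scale, where $m=\lceil6\lambda\log T\rceil$.* All differences have magnitude $0$ or $2\Delta$. In an independent sequence, each witnessing pair therefore differs at its own point and agrees at all earlier points. In particular, the points are risky actions at distinct states.

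Suppose such a sequence has length $2m$, and view its last $m$ pairs as edges on $\{0,\dots,T\}$. These edges form a forest: in a cycle, the earliest edge would be separated at a point where all the other edges agree. All $m$ edges agree at the first $m$ states.

For a fixed forest and state, root each tree, taking $0$ as a root if it occurs. Each child matches its parent with conditional probability at most $1-1/\lambda$. A union bound over states and forests bounds the failure probability by $T^m(T+1)^{2m}e^{-m^2/\lambda}\le T^{-m}$.

Fix sets with all three properties.

**Helper.** In instance $j$, each copy reports $f_0(z)$ if doing so keeps its total bias within $\sqrt{Cn}$, where $n$ counts its calls. Otherwise it reports $f_j(z)$. Its loss is zero because $H=1$, so it is $\sqrt{Cn}$-accurate.

**Indistinguishability.** Run the reduction on instance 0, where each risky action costs $\Delta$. If it makes more than $n_0$ risky calls with probability at least $1/4$, the first outcome holds. If it plays risky more than $T/2$ times with probability at least $1/4$, the second holds.

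Otherwise, with probability at least $1/2$, neither event occurs. Fix such a random seed. After each risky call, consider the set of states at which that copy has received risky calls. At most $n_0$ such sets arise, so by (ii) fewer than $n_0^2$ indices are ever exposed.

For every other $j$, all reports in instance $j$ agree with those in instance 0, so the two runs coincide. Each safe action at a state in $S_j$ then costs $\Delta$. By (i), the regrets in these instances sum to at least
$$\Delta\Big(\frac T2\cdot\frac T{2\lambda}-n_0^2T\Big)\ge\frac{\Delta T^2}{8\lambda}.$$
Averaging over the seed and over $j\in[T]$ gives the second outcome. ∎

### B.5 Proof of Theorem 5

We may assume $\Delta>2/T$, since otherwise the bounds are trivial. There are at most $T$ phases, so the events used below hold together with probability $1-O(\delta)$.

Consider a phase that begins with $f^\star\in\mathcal V$. By Lemma 3, each episode follows the optimal policy $\pi^\star$ until it stops. Every stop has width at least $\Delta/2>\epsilon_K$, so its type satisfies $\epsilon_k\ge\Delta/4$. Since $\mathcal V$ is fixed, the stopped prefixes in the phase are i.i.d. Let $\nu$ be the probability that an episode stops.

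**Cost of a phase.** The selected type makes up at least a $1/J$ fraction of the initial sample. By Lemma 1(a) and a union bound over types, its probability conditional on a stop is at least $1/(4J)$. The phase makes at most $M(\eta_k)+m_k=O(W)$ queries. Another application of Lemma 1(a) shows that it contains $\widetilde O(JW)$ stops.

**Progress in a completed phase.** Let $\mu$ be the law of a stopped prefix of the selected type. Definition 3 and Lemma 1(a), applied to $|b_i|/2$, give $\sum_{i\in D}|b_i|\le2m_k\eta_k+\beta$. Since $\epsilon_km_k\eta_k\le\beta$,
$$2\beta+4\epsilon_k\sum_{i\in D}|b_i|\le14\beta.$$
By Lemma 5, $f^\star$ survives, and each survivor has $\sum_{i\in D}(f-f^\star)^2(z_i)\le56\beta$.

Apply Lemma 1(a) to $(f-f^\star)^2/4$ for each cover element, and then pass to general $f$ using $m_k\le T$. Each survivor satisfies
$$m_k\,\mathbb E_\mu(f-f^\star)^2\le2\sum_{i\in D}(f-f^\star)^2(z_i)+8\beta\le120\beta.$$
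In particular, $\mathbb E_\mu(f-f^\star)^2\le\epsilon_k^2/(32\theta)$. Now use (3) with $\gamma=\epsilon_k/4$. After the update, the width is at most $\epsilon_k/2$ with $\mu$-probability at least $1/2$.

**Number of phases.** Let $s_1,\dots,s_H$ be the histories of an episode played by $\pi^\star$, and define
$$\Psi=\mathbb E\sum_{h=1}^H\sum_{k=0}^K\sum_a\mathbf 1\big\{|\mathcal A(s_h)|>1,\ a\in\mathcal A(s_h),\ w(s_h,a)>\epsilon_k\big\}.$$
The distribution in this expectation is the same in every phase. Each indicator can only decrease, and so can $\nu$. Moreover, $\nu\le\Psi\le AJ\nu$.

A completed phase switches off at least one indicator on an event of probability at least $\nu/(8J)$. It therefore multiplies $\Psi$ by at most $1-1/(8AJ^2)$. After $O(AJ^2\log(AJT))$ phases, we have $\nu\le1/T$. By Lemma 1(a), only $O(\log(1/\delta))$ stops occur afterwards.

In total there are $\widetilde O(AJ^2W)$ queries and $\widetilde O(AJ^3W)$ stops. The regret of an episode is at most its probability of stopping, so Lemma 1(a) gives the regret bound. ∎

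### B.6 Proof of Corollary 1

For (a), take $f^\star=Q^\star$. For (b), take $f^\star=f_{r^\star,Q^\star}$ as in (2). In either case, $f^\star$ lies in a known ball of linear functions of dimension at most $2pH$. Dividing the functions, rewards and reports by a $\mathrm{poly}(B,H)$ factor puts this class in $[-1,1]$. Then $\theta\le2pH$ and $\beta=\widetilde O(pH)$. Part (a) follows from Theorem 5 and the remark after Definition 3.

**A batch helper from comparisons.** For (b), write $g_{r^\star}(\tau)=\langle v^\star,u(\tau)\rangle$. Here $u(\tau)\in\mathbb R^{P}$, with $P=pH$, stacks the feature differences between $\tau$ and $\tau_0$, scaled so that $\|u\|\le1$. We may assume that at most $T$ comparisons are made, since otherwise the claimed bound is trivial.

Extend $\phi$ outside $[-1,1]$ with slope $\alpha$. Given comparisons $(u_i,o_i)$, let $G=I+\sum_iu_iu_i^\top$, and let $\hat v$ minimize the convex function
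$$\sum_i\big(\Phi(\langle v,u_i\rangle)-o_i\langle v,u_i\rangle\big)+\tfrac\alpha2\|v\|^2.$$
With $\xi_i=o_i-\phi(\langle v^\star,u_i\rangle)$, strong convexity gives
$$\|\hat v-v^\star\|_G\le\alpha^{-1}\Big\|\sum_i\xi_iu_i\Big\|_{G^{-1}}+\|v^\star\|.$$
By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability $1-\delta'$ we have $\|\sum_i\xi_iu_i\|^2_{G^{-1}}\le\log\det G+2\log(1/\delta')$ at all times. Hence $\|\hat v-v^\star\|_G\le\gamma$ for a known $\gamma=\mathrm{poly}(P,B,1/\alpha,\log(T/\delta'))$. As in Dani et al. (2008), $v^\star$ then lies in the polytope with the $2P$ vertices $\hat v\pm\gamma\sqrt P\,G^{-1/2}e_j$, where $e_j$ are the standard basis vectors.

The helper works in rounds, keeping $G$ and $\hat v$ fixed within a round. Let $\eta'=\eta/5$. For each vertex $v$, it runs the given algorithm on the known reward $v$, suitably normalized, to obtain an $\eta'$-optimal continuation $\pi_v$. It then runs $\pi_v$ for
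$$m=\big\lceil8\gamma^2P\,(1+\log(1/\delta'))/\eta'^2\big\rceil$$
episodes and queries each one.

If some vertex has $\sum\|u\|^2_{G^{-1}}\ge1$ on these episodes, the helper adds the data and starts another round. This at least doubles $\det G$, so it happens at most $P\log_2(1+T)$ times.

Otherwise, Lemma 1(a) gives $m\,\mathbb E_{\pi_v}\|u\|_{G^{-1}}^2\le2+2\log(1/\delta')$. By Cauchy–Schwarz, $\mathbb E_{\pi_v}|\langle v'-v'',u\rangle|\le\eta'$ for every vertex $v$ and all $v',v''$ in the polytope.

Write $U_v(\pi)=\mathbb E_\pi\langle v,u\rangle$, with the prefix drawn from $\mu$. The function $v\mapsto\max_\pi U_v(\pi)$ is convex, so its maximum over the polytope is attained at a vertex $v$. For any vertex $v'$,
$$\max_\pi U_{v^\star}(\pi)\le U_v(\pi_v)+\eta'\le U_{v'}(\pi_v)+2\eta'\le U_{v'}(\pi_{v'})+3\eta'\le U_{v^\star}(\pi_{v'})+4\eta'.$$
The helper fixes one such $\pi_{v'}$ and reports $\langle\hat v,u(\tau)\rangle$, clipped to $[-1,1]$. Its mean absolute bias is at most $4\eta'+\eta'=\eta$. Taking $\delta'=\delta/\mathrm{poly}(P,T)$ covers all failure events, and Theorem 5 proves (b).

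**Running time.** The version space is a ball intersected with one convex quadratic constraint per phase. So $\overline f$, $\underline f$ and Prune require only convex programming, and approximate solutions suffice.

Indeed, raising the pruning threshold by at most 2 keeps the population bound in Section B.5 below $128\beta$, which is all that is used. For $\overline f$ and $\underline f$, use deterministic outer bounds accurate to $1/(8T)$, taking the tightest over all phases so far. Lemma 3 and the monotonicity of $\Psi$ still hold. Widths grow by at most $1/(4T)\le\epsilon_k/2$, so the progress argument is unchanged. Likewise, computing $\hat v$ to objective accuracy $\alpha/2$ only increases $\gamma$ by one. ∎
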